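# Limits of Persistent Mean Tracking without Identities or Individual Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well a server can track the mean of the persistent agents in an open client–server network when it lacks either permanent identities or individual values. The $N$ agents have independent Bernoulli activity, a known gap separates the rates of the two classes, and the persistent share is fixed and known. Values are bounded, do not depend on the activity, and move by at most $\nu|t-t'|^h$ between times $t$ and $t'$. We study the steady-state minimax error. If identifiers are renewed every $W$ rounds, with $W$ fixed, the error at the end of a window forms a staircase as $N\to\infty$. When $\nu$ lies well between two consecutive thresholds, the error converges to the value of an explicit polynomial approximation problem. We find all thresholds for every $h\in(0,1]$. For $h=1$ they are $N^{-1/3},N^{-1},N^{-2},\dots$. A recursive filter that classifies no agent attains the limit. If instead the server sees identities but only the sum of the values, we determine the error up to constant factors for all $\nu\le1$ and large $N$. For $h=1$ it has four regimes, and it vanishes exactly when $\nu=o(N^{-1/3})$.

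## I. Introduction

A server that aggregates reports from intermittently available clients often cares only about its regular participants. Dutta, Rajab, Vasconcelos and Anubi [1] formalized this task. Each of $N$ agents holds a value $x_i(t)$, and an unknown set $\mathcal X$ of *persistent* agents is active more often than the rest. With $\mathcal A_t$ denoting the active set, the targets are the persistent mean and the active persistent mean,

$$
x^\star(t):=\frac1{|\mathcal X|}\sum_{i\in\mathcal X}x_i(t),\qquad
x_a^\star(t):=\frac1{|\mathcal X\cap\mathcal A_t|}\sum_{i\in\mathcal X\cap\mathcal A_t}x_i(t).\tag{1}
$$

Their method recovers $\mathcal X$ by accumulating votes over windows and then averages the values of the recovered agents. It needs permanent identities for the first step and individual values for the second. The motivating applications often withhold one of these. Clients in cross-device federated learning typically cannot be indexed [2], and secure aggregation reveals only a sum [3].

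The theory of open multi-agent systems provides analyses of gossip [4] and lower bounds for averaging [5]. There the target is the mean of all agents present, and the bounds of [5] hold even with identifiers. They therefore do not measure what identities are worth.

For static populations, $W$ labelled observations per agent reveal $W$ moments of the activity rates [6]. The fraction of rates above a threshold can be estimated without classifying every agent [7], [8], and such problems admit a general duality theory [9]. Without labels, the data are Poisson multinomial counts or permutation mixtures, for which moment expansions are established tools [10]–[12]. Sums from several rounds are also known to expose individual values that stay fixed [13]. These results do not give the limits of tracking, where data are unlimited but old data go stale. This leaves a basic question: how much does a server lose, at a given drift, without identities or without individual values?

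We make three contributions, all for independent Bernoulli activity, a fixed known persistent share, and bounded values that are Hölder continuous with constant $\nu$ and exponent $h$.

First, we construct a tracker for identifiers that last only $W$ rounds. It uses correlations between the fluctuations of a few sums and of a head count.

Second, we prove that this tracker is asymptotically minimax, including the constant. Let

$$
\beta_k:=\max\Big\{(k-2)h,\ \frac{(k-1)h}{2h+1}\Big\},\qquad k\ge2.\tag{2}
$$

For fixed $k,W$ and $N^{-\beta_{k+1}}\ll\nu\ll N^{-\beta_k}$, the minimax error for either target converges to a polynomial approximation error $E_{kW}$ of degree $kW$. For $\nu\gg N^{-\beta_2}$ it converges to $E_W$. Slow drift thus multiplies the effective lifetime of an identifier by $k$. The first term in (2) comes from moment matching in the spirit of [10]–[12]. The second comes from an effect specific to tracking, which we call *masking*: small coordinated movements of the values hide the fluctuations that carry the information.

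Third, we find the minimax rate for tracking $x^\star$ from identities and sums. It is

$$
\min\Big\{1,\ \nu\big(N+\min\{\nu^{-2},N^{2h}\}\big)^{h/(2h+1)}\Big\},
$$

compared with $\nu/\sqrt N$ when the server has both identities and individual values.

The trackers use a cumulant formula of Good [14] and the least-mean-squares recursion [15]. The lower bounds use Le Cam's method with two priors [16].

## II. Problem Formulation and Tracking Algorithm

*Activity model.* Time is indexed by $t\in\mathbb Z$. Fix $0<a<b<1$ and let $I:=[0,a]\cup[b,1]$. The activity indicators $s_i(t)$ are Bernoulli$(p_i)$ with $p_i\in I$, independently over agents and times. Let $\chi(p):=\mathbf 1\{p\ge b\}$ and $\chi_i:=\chi(p_i)$. Then $\mathcal X=\{i:\chi_i=1\}$, and we write $n:=|\mathcal X|$.

Put $w(p):=\chi(p)$ when the target is $x^\star$, and $w(p):=p\chi(p)$ when it is $x_a^\star$. An empty mean is zero. We fix a persistent share $\alpha\in(0,1)$ and require

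$$
\Big|\sum_i w(p_i)-\alpha N\Big|\le1.\tag{3}
$$

*Value model.* Fix $h\in(0,1]$ and let $\nu\in(0,1]$. The values are deterministic sequences with

$$
|x_i(t)|\le1,\qquad |x_i(t)-x_i(t')|\le\nu|t-t'|^h.\tag{4}
$$

For $h=1$ this is bounded drift, imposed on each agent rather than on the active mean as in [1]. A configuration $(p,x)$ is *admissible* if it satisfies (3) and (4).

*Observation models.* Window $r$ consists of rounds $(r-1)W+1,\dots,rW$. The record of agent $i$ in a window is the list of pairs $(s_i(t),s_i(t)x_i(t))$ over these rounds.

- In the **anonymous model**, the server sees the unordered multiset of records of each window.
- In the **sum model**, it sees every $s_i(t)$ with its label, together with $S(t):=\sum_i s_i(t)x_i(t)$.

*Approximation error.* Let $\mathcal P_d$ be the real polynomials of degree at most $d$ that vanish at zero. Let $\mathcal M$ be the probability measures $\mu$ on $I$ with $\int w\,d\mu=\alpha$. Define

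$$
E_d:=\frac1\alpha\min_{Q\in\mathcal P_d}\max_{\mu\in\mathcal M}\int|w-Q|\,d\mu.\tag{5}
$$

A measure in $\mathcal M$ can put mass $\min\{\alpha,1-\alpha\}$ at any given point and the rest on $\{0,1\}$. Hence

$$
\min\{\alpha,1-\alpha\}\sup_I|w-Q|\le\max_{\mu\in\mathcal M}\int|w-Q|\,d\mu\le\sup_I|w-Q|.\tag{6}
$$

It follows that the minimum in (5) is attained and that $E_d>0$. By the Weierstrass theorem, $E_d\to0$.

*Tracking layer.* For $1\le j\le W$, let $J_{i,r}^j$ indicate that agent $i$ is active in each of the last $j$ rounds of window $r$. The anonymous server can compute

$$
S_r^j:=\sum_i x_i(rW)J_{i,r}^j,\qquad K_r:=\sum_iJ_{i,r}^W.
$$

For an agent with rate $p$, let $\kappa_{\ell,j}(p)$ be the joint cumulant of $J^j$ and $\ell-1$ copies of $J^W$. In its expansion over set partitions, the finest partition contributes $(-1)^{\ell-1}(\ell-1)!\,p^{j+(\ell-1)W}$. Every other partition contributes a monomial of smaller positive degree. Therefore the $\kappa_{\ell,j}$ with $\ell\le k$ and $j\le W$ form a basis of $\mathcal P_{kW}$.

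> **Algorithm 1: Cumulant-Based Persistent Estimator**
>
> **Inputs:** order $k$, gain $\eta\in(0,1]$, and a minimizer $Q=\sum_{\ell,j}c_{\ell,j}\kappa_{\ell,j}$ of (5) for $d=kW$.
>
> At the end of each window $r$ divisible by $k$:
>
> 1. For $\ell\le k$ and $j\le W$, with $\omega=e^{2\pi\mathrm i/\ell}$, compute
> $$Z_{\ell,j}=\frac1\ell\operatorname{Re}\Big[\Big(\sum_{u=0}^{\ell-1}\omega^uS_{r-u}^j\Big)\Big(\sum_{u=0}^{\ell-1}\omega^uK_{r-u}\Big)^{\ell-1}\Big].$$
> 2. Set $\tilde x\leftarrow(\alpha N)^{-1}\sum_{\ell,j}c_{\ell,j}Z_{\ell,j}$.
> 3. Update $\hat x\leftarrow(1-\eta)\hat x+\eta\tilde x$.

Step 3 is the smoothing filter of [1]. The algorithm carries only $O(kW)$ numbers from one window to the next.

*Problem statement.* The server knows $N,a,b,\alpha,\nu,h$ and has all observations up to time $0$. We seek the steady-state minimax error

$$
\mathcal R:=\inf_{\hat x}\ \sup_{(p,x)\text{ admissible}}\mathbb E\,|\hat x-\text{target}(0)|,
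$$

written $\mathcal R^{\rm anon}$ or $\mathcal R^{\rm sum}$ according to the model. Positive constants $c,C$ may depend on the fixed parameters, but never on $N$ or $\nu$.

We use two reductions. First, let $y:=(\alpha N)^{-1}\sum_iw(p_i)x_i(0)$. Each target is a ratio $A/B$ as in (1), with $|A|\le B$ and $\mathbb EA=\alpha Ny$. Thus

$$
\mathbb E|\text{target}(0)-y|\le\frac{\mathbb E|B-\alpha N|+\mathbb E|A-\mathbb EA|}{\alpha N}\le\frac C{\sqrt N}.\tag{7}
$$

Second, consider two priors on admissible configurations, indexed by $\vartheta=\pm1$. Suppose that $\vartheta\cdot\text{target}(0)\ge\Delta\ge0$ with probability at least $1-\theta$ under each, and that the observation laws have total variation distance $\mathrm{TV}$. Then

$$
\mathcal R\ge\Delta(1-\mathrm{TV}-2\theta).\tag{8}
$$

Indeed, on that event the loss is at least $\Delta-\vartheta x'$, where $x'$ is $\hat x$ clipped to $[-\Delta,\Delta]$. Averaging over $\vartheta$ gives (8). If the priors are admissible only with probability $1-o(1)$, the bound loses an additive $o(1)$.

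We bound $\mathrm{TV}$ by the Hellinger distance $d_H(P,P'):=\|\sqrt P-\sqrt{P'}\|_2$. Its square is subadditive over products.

## III. Tracking without Permanent Identities

### A. The Upper Bound: Recovering Cumulants under Drift

The following version of Good's formula [14] allows the values to change between windows.

**Proposition 1 (Cumulant identity).** *In Algorithm 1,*

$$
\mathbb EZ_{\ell,j}=\sum_i\kappa_{\ell,j}(p_i)\,\frac1\ell\sum_{u=0}^{\ell-1}x_i((r-u)W).
$$

*Moreover, $\operatorname{Var}Z_{1,j}\le N$, and $\operatorname{Var}Z_{\ell,j}\le CN^\ell(1+N\nu^2)$ for $\ell\ge2$.*

*Proof.* The case $\ell=1$ is immediate. For $\ell\ge2$, let $A=\sum_u\omega^uS_{r-u}^j$ and $B=\sum_u\omega^uK_{r-u}$. The counts $K_r$ are i.i.d., so the $m$-th cumulant of $B$ is a multiple of $\sum_u\omega^{um}$. It vanishes for $1\le m<\ell$.

Hence only the one-block partition survives in the moment–cumulant formula for $\mathbb E[AB^{\ell-1}]$. By multilinearity and independence, that term equals

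$$
\sum_u\omega^{u\ell}\sum_ix_i((r-u)W)\,\kappa_{\ell,j}(p_i).
$$

Since $\omega^\ell=1$, the identity follows.

From $\sum_u\omega^u=0$ and (4), we get $\mathbb EB=0$ and $|\mathbb EA|\le CN\nu$. Both $A$ and $B$ are sums of $\ell N$ independent bounded terms. Hoeffding's inequality gives $\|A\|_4\le C(\sqrt N+N\nu)$ and $\|B\|_{4(\ell-1)}\le C\sqrt N$. Cauchy–Schwarz now gives the variance bound. ∎

**Lemma 1 (Tracking error).** *For $k\ge2$, let $V:=N^{k-2}(1+N\nu^2)$ and $\eta:=(\nu^2/V)^{1/(2h+1)}$. The steady-state error of Algorithm 1 is at most*

$$
E_{kW}+C\big(N^{k-2}\nu^{1/h}+N^{k-1}\nu^{2+1/h}\big)^{h/(2h+1)}+CN^{-1/2}.\tag{9}
$$

*For $k=1$ and $\eta=1$, it is at most $E_W+CN^{-1/2}$.*

*Proof.* By (3), mixing the empirical distribution of the rates with mass $O(1/N)$ at $0$ or $1$ gives a member of $\mathcal M$. Hence $(\alpha N)^{-1}\sum_iQ(p_i)x_i(0)$ is within $E_{kW}+C/N$ of $y$. Proposition 1 and (7) settle the case $k=1$.

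For $k\ge2$, the estimate averages independent terms $\tilde x$ with weights $\eta(1-\eta)^m$, $m\ge0$. By Proposition 1 its variance is at most $C\eta V$, and drift adds a bias of at most

$$
C\nu\sum_{m\ge0}\eta(1-\eta)^m(m+1)^h\le C\nu\eta^{-h}.
$$

Both $\sqrt{\eta V}$ and $\nu\eta^{-h}$ equal $(V\nu^{1/h})^{h/(2h+1)}$. Adding (7) proves (9). ∎

### B. The Lower Bound: Balanced Blocks and Masking

We first turn the dual of (5) into a finite block of agents.

**Lemma 2 (Balanced block).** *For every $d\ge1$ and $\varepsilon>0$, there is a finite list $(p_i,\sigma_i)_{i\le n_0}$ in $I\times\{\pm1\}$ such that $\sum_i\sigma_iQ(p_i)=0$ for all $Q\in\mathcal P_d$, and*

$$
\Big|\frac1{n_0}\sum_iw(p_i)-\alpha\Big|\le\varepsilon^2,\qquad
\frac1{n_0}\sum_i\sigma_iw(p_i)\ge\alpha E_d-\varepsilon.
$$

*Proof.* The objective in (5) is convex and continuous in $Q$. It is affine and continuous in $\mu$ on the weakly compact convex set $\mathcal M$. By the minimax theorem, for some $\mu\in\mathcal M$ the $L^1(\mu)$ distance from $w$ to $\mathcal P_d$ is $\alpha E_d$.

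By Hahn–Banach, there is a function $f$ with $|f|\le1$, $\int fw\,d\mu=\alpha E_d$, and $\int fQ\,d\mu=0$ on $\mathcal P_d$. Let $\pi$ be the law of $(p,\sigma)$, where $p\sim\mu$ and $\mathbb E[\sigma\mid p]=f(p)$.

Choose distinct $q_1,\dots,q_d\in(b,1)$. Mix $\pi$ with the uniform law on the $2d$ points $(q_l,\pm1)$, giving the latter a small rational weight. The equations $\mathbb E[\sigma p^j]=0$, $1\le j\le d$, still hold, and both required inequalities hold strictly.

Now replace $\pi$ by a weakly close, finitely supported law with rational weights. This perturbs the equations by an arbitrarily small amount. The inverse function theorem lets us restore them by slightly moving the atoms $(q_l,+1)$, because the matrix $(jq_l^{j-1})$ is nonsingular. The inequalities persist because $w$ is continuous on $I$. Clearing denominators gives the list. ∎

Next we compare histograms over a finite alphabet $\Sigma$. Identify each symbol with a unit vector of $\mathbb Z^\Sigma$, and write convolution of measures as multiplication. The histogram of independent symbols with laws $\tau_1,\dots,\tau_m$ then has law $\tau_1\cdots\tau_m$. For a probability measure $\Lambda$ and a signed measure $\rho$ on its support, put

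$$
\|\rho\|_\Lambda^2:=\sum_z\rho(z)^2/\Lambda(z).
$$

If $\tau$ is a fully supported law on $\Sigma$ and $\zeta$ is a signed measure on $\Sigma$ of total mass zero, then

$$
\|\rho\rho'\|_{\Lambda\Lambda'}\le\|\rho\|_\Lambda\|\rho'\|_{\Lambda'},\qquad
\|\tau^M\zeta\|_{\tau^{M+1}}=\frac{\|\zeta\|_\tau}{\sqrt{M+1}}.\tag{10}
$$

The inequality is Cauchy–Schwarz applied to the convolution sum. For the equality, the density of $\tau^M\zeta$ with respect to $\tau^{M+1}$ is the average of the centered function $\zeta/\tau$ over the $M+1$ symbols.

The next lemma shows that the gains from moment matching and from an independent mask $\Pi$ multiply.

**Lemma 3 (Masking).** *Let $\tau$ be a fully supported law on $\Sigma$, and let $\Pi$ be a finitely supported law on $\mathbb Z^\Sigma$. Let $\tau_i,\tau_i'$, $i\le n_0$, be laws on $\Sigma$ with*

$$
\sum_i\tau_i^m=\sum_i(\tau_i')^m\quad(1\le m\le k),\qquad
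\max_i\|\Pi(\tau_i-\tau_i')\|_{\Pi\tau}\le\lambda.
$$

*Then $P:=\Pi\tau^M\tau_1\cdots\tau_{n_0}$ and $P':=\Pi\tau^M\tau_1'\cdots\tau_{n_0}'$ satisfy*

$$
d_H(P,P')\le C\lambda M^{-k/2}+Ce^{-cM},
$$

*where $c,C$ depend only on $n_0,k,\tau$.*

*Proof.* We may assume that $M$ is large. Put $\zeta_i=\tau_i-\tau$ and $\zeta_i'=\tau_i'-\tau$. These measures have mass zero, and their power sums agree through order $k$. By Newton's identities, so do their elementary symmetric polynomials $e_m$. Hence

$$
P-P'=\Pi\tau^M\sum_{m=k+1}^{n_0}\tau^{n_0-m}\big(e_m(\zeta)-e_m(\zeta')\big).
$$

By telescoping, each difference is a sum of boundedly many products. Each product has one factor $\tau_i-\tau_i'$ and at least $k$ further factors of mass zero. Group $\Pi$ with the first factor, and $\tau^{\lfloor M/k\rfloor}$ with each of $k$ others. Every remaining factor has bounded norm $\|\cdot\|_\tau$. With $\Lambda:=\Pi\tau^{M+n_0}$, (10) gives

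$$
\|P-P'\|_\Lambda\le C\lambda M^{-k/2}.
$$

It remains to pass to $d_H$. Fix symbols $o_1,\dots,o_{n_0}$. At a histogram $z$, the density of $\tau^M\delta_{o_1}\cdots\delta_{o_{n_0}}$ with respect to $\tau^{M+n_0}$ is the probability of drawing these symbols from $z$, in order and without replacement, divided by $\prod_i\tau(o_i)$. It is at least $1/2$ when $z/(M+n_0)$ lies in a small fixed neighborhood of $\tau$.

Apply Hoeffding's inequality, average over the symbols, and convolve with $\Pi$. This gives $P\ge\Lambda/2-\rho$ for a positive measure $\rho$ of mass at most $Ce^{-cM}$. The set $\{P<\Lambda/4\}$ therefore has $\Lambda$-mass at most $Ce^{-cM}$. Since $P,P'\le C\Lambda$, it contributes at most $Ce^{-cM}$ to $d_H^2$. Off this set, $(\sqrt P-\sqrt{P'})^2\le4(P-P')^2/\Lambda$. ∎

We can now state the main result for the anonymous model.

**Theorem 1 (Exact tracking limit).** *Fix $a,b,\alpha,h,W$, an integer $k\ge1$, and either target in (1). Let $N\to\infty$ with $\nu=\nu_N\in(0,1]$.*

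1. *If $k=1$, or if $k\ge2$ and $\nu N^{\beta_k}\to0$, then Algorithm 1 has worst-case error at most $E_{kW}+o(1)$.*
2. *If $\nu N^{\beta_{k+1}}\to\infty$, then $\liminf\mathcal R^{\rm anon}\ge E_{kW}$, even if the server is told all the rates $p_i$.*

*When both conditions hold, $\mathcal R^{\rm anon}\to E_{kW}$.*

*Proof.* Part 1 follows from Lemma 1 and (2).

For part 2, fix a small $\varepsilon>0$ and take the block of Lemma 2 with $d=kW$. The constants $c,C$ may now depend on $\varepsilon$, while those in $O(\cdot)$ terms containing $\varepsilon$ depend only on $\alpha$. Put $M:=\lfloor\varepsilon^2N/(4W)\rfloor$. The population consists of:

- $G:=\lfloor(1-\varepsilon)N/n_0\rfloor$ copies of the block;
- at most $\varepsilon^2N$ background agents, specified below;
- fillers, which have value $0$ and rate $0$ or $1$.

For large $N$, the first two groups contribute $(1-\varepsilon)\alpha N+O(\varepsilon^2N)$ to $\sum_iw(p_i)$. There are $\varepsilon N+O(\varepsilon^2N)$ fillers, so their rates can be chosen to satisfy (3). Their records are deterministic.

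All values will be constant within windows. Given an agent's activity count in a window, its activity pattern is uniform, so only the counts matter. Write $\mathsf B(p)$ for the Binomial$(W,p)$ law and $\mathsf B_j(p)$ for its masses.

**Case A: $2h(k-1)\ge1$.** Here $\beta_{k+1}=(k-1)h$, so $N^{k-1}\nu^{1/h}\to\infty$.

Take $4M$ background agents of rate $b$, half with $\sigma_i=1$ and half with $\sigma_i=-1$. Under hypothesis $\vartheta$, give each non-filler the value $\vartheta\sigma_if_r$ in window $r$, where $f_r=(1-\nu|r|^h)_+$. This satisfies (4), and $\vartheta y\ge E_{kW}-O(\varepsilon)$.

Let $P^\pm$ be the law of the histogram of nonzero counts among the agents with $\sigma_i=\pm1$. When $f_r>0$, the observation is equivalent to a draw from $P^+\otimes P^-$ under one hypothesis and from $P^-\otimes P^+$ under the other. When $f_r=0$, the hypotheses coincide.

Apply Lemma 3 with $\Sigma=\{0,\dots,W\}$, $\tau=\mathsf B(b)$ and $\Pi=\tau^M$. Let $(\tau_i,\tau_i')=(\mathsf B(p_i),\mathsf B(0))$ if $\sigma_i=1$, and reverse the pair otherwise. Then

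$$
\tau_i^m-(\tau_i')^m=\sigma_i\big(\mathsf B(p_i)^m-\mathsf B(0)^m\big).
$$

Every entry of $\mathsf B(p)^m-\mathsf B(0)^m$ lies in $\mathcal P_{mW}$, so Lemma 2 gives the power-sum condition. By (10), we may take $\lambda=C/\sqrt N$.

Replacing the $G$ blocks one at a time gives $d_H(P^+,P^-)\le CN^{-(k-1)/2}$. At most $2\nu^{-1/h}$ observed windows have $f_r>0$. Hence

$$
\mathrm{TV}^2\le C\nu^{-1/h}N^{-(k-1)}\to0.
$$

**Case B: $2h(k-1)<1$.** Here $\beta_{k+1}=kh/(2h+1)<1/2$. Thus $N^k\nu^{2+1/h}\to\infty$, and $N\nu^2\ge N^c$ for large $N$.

*Step 1: the priors.* Set

$$
c_0:=\varepsilon^2/14,\qquad f_r:=(1-\varepsilon-c_0\nu|r|^h)_+,\qquad L:=\lceil c_0\nu M\rceil.
$$

Each non-filler value is a sign times an independent magnitude. The magnitudes have a fixed density that is at least $\varepsilon$ on $[0,1]$ and has mean at least $1-\varepsilon$. The signs in window $r$ are drawn by class:

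- The $G$ copies of block member $i$ form a class. Their signs are independent with mean $\vartheta\sigma_if_r$.
- A neutral class has $M$ agents of rate $b$, with independent fair signs.
- There are $W$ mask classes of $M$ agents each, with distinct rates $q_1,\dots,q_W\in(b,1)$. Class $l$ has exactly $\lfloor M/2\rfloor+Y_l$ positive signs. The $Y_l$ are independent, with $\Pr(Y_l=z)\propto(L-|z|)_+^2$.

Let $R\le C\nu^{-1/h}$ be the least positive integer with $f_{-R}=0$. Draw the windows $-R,\dots,0$ independently. In each class and window, assign the drawn values to the agents *in increasing order*. Keep the values constant before window $-R$ and after window $0$.

The members of a class share a rate. Sorting therefore changes neither $y$ nor the law of the multiset of records. By the law of large numbers, $\vartheta y\ge E_{kW}-O(\varepsilon)$ with probability $1-o(1)$.

*Step 2: admissibility.* Fix a class. Let $F_r$ be the distribution function of a sign times a magnitude in window $r$, using a fair sign for the mask classes. Its density is at least $\varepsilon^2/2$ on $[-1,1]$, and

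$$
\|F_r-F_{r'}\|_\infty\le c_0\nu|r-r'|^h.
$$

The empirical distribution function of $m$ i.i.d. samples deviates uniformly by more than $\delta$ with probability at most $2e^{-2m\delta^2}$ [17]. In a mask class we apply this to each sign separately, and note that the positive fraction is within $2c_0\nu$ of $1/2$. Thus, outside an event of probability $CRe^{-cN\nu^2}=o(1)$, all empirical distribution functions in windows $-R,\dots,0$ are within $3c_0\nu$ of their $F_r$.

Order statistics $X,X'$ of the same rank in windows $r\ne r'$ then satisfy

$$
\tfrac12\varepsilon^2|X-X'|\le|F_r(X)-F_r(X')|\le7c_0\nu|r-r'|^h.
$$

This implies (4).

*Step 3: indistinguishability.* Give an agent the symbol $0$ if it is inactive throughout the window. Otherwise give it the symbol $(j,\pm)$ formed by its count and its sign. The observation is generated from the histogram of symbols by a rule that does not depend on $\vartheta$.

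An agent with rate $p$ and an independent sign of mean $f$ has symbol law

$$
\tau(p,f)=\tau(p,0)+f\psi(p),\qquad
\psi(p):=\frac12\sum_{j=1}^W\mathsf B_j(p)(\delta_{(j,+)}-\delta_{(j,-)}).
$$

Apply Lemma 3 with $\tau=\tau(b,0)$, $\tau_i=\tau(p_i,\sigma_if_r)$ and $\tau_i'=\tau(p_i,-\sigma_if_r)$. Let $\Pi$ be the law of the histogram of the mask classes. Every entry of $\tau(p,f_r)^m-\tau(p,-f_r)^m$ lies in $\mathcal P_{mW}$, so Lemma 2 again gives the power-sum condition.

To bound $\lambda$, add one agent to mask class $l$. According to its sign, the histogram has law $\Pi\tau(q_l,1)$ or $\Pi\tau(q_l,-1)$. These are the images of $Y_l+1$ and $Y_l$ under the same Markov kernel. Their squared Hellinger distance is therefore at most

$$
\frac{2L}{\sum_z(L-|z|)_+^2}\le\frac3{L^2}.
$$

Both laws are at most $C\Pi\tau$. Using $(P-P')^2=(\sqrt P-\sqrt{P'})^2(\sqrt P+\sqrt{P'})^2$, we obtain $\|\Pi\psi(q_l)\|_{\Pi\tau}\le C/L$.

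The polynomials $\mathsf B_1,\dots,\mathsf B_W$ form a basis of $\mathcal P_W$, and a nonzero member of $\mathcal P_W$ has fewer than $W$ nonzero roots. Hence the matrix $(\mathsf B_j(q_l))$ is invertible, and every $\psi(p)$ is a bounded linear combination of the $\psi(q_l)$. Since $\tau_i-\tau_i'=2\sigma_if_r\psi(p_i)$, we may take $\lambda=C/(N\nu)$.

Replacing the $G$ blocks one at a time bounds the Hellinger distance in one window by $CN^{-k/2}/\nu$. The observations up to window $-R$ have the same law under both hypotheses and are independent of the later ones. Hence

$$
\mathrm{TV}^2\le CRN^{-k}\nu^{-2}\le\frac C{N^k\nu^{2+1/h}}\to0.
$$

In both cases, (7) and (8) give $\liminf\mathcal R^{\rm anon}\ge E_{kW}-O(\varepsilon)$. The two priors use the same rates, so revealing the rates does not help. Letting $\varepsilon\to0$ completes the proof. ∎

**Remark 1 (Interpretation).** The lower bound allows the server to inspect every value and to try to re-identify agents from their trajectories. In the worst case this gains nothing asymptotically over the $W+1$ sums per window used by Algorithm 1. For $\nu\gg N^{-h/(2h+1)}$, even the entire past adds nothing to the current window. Since $0<E_d\to0$, the theorem also shows that, for fixed $W$, we have $\mathcal R^{\rm anon}\to0$ if and only if $\nu$ decays faster than every power of $N$.

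**Remark 2 (Height of the steps).** By a theorem of Fuchs (see [18]), the error of best uniform approximation of $\chi$ on $I$ in degree $d$ is of order $d^{-1/2}e^{-gd}$. Here $g$ is the maximum on $[a,b]$ of the Green function of $\mathbb C\setminus I$ with pole at infinity. Requiring $Q(0)=0$ costs at most a factor of two. By (6), the target $x^\star$ therefore has $E_d\asymp d^{-1/2}e^{-gd}$. Consecutive values of $E_d$ can coincide, as Section V shows.

## IV. Tracking without Individual Values

In the sum model, the past determines every $p_i$, and hence $\mathcal X$, almost surely. The remaining difficulty is to extract the persistent contribution from the sums.

**Theorem 2 (Minimax rate from sums).** *Let the target be $x^\star$, and put $\Phi:=N+\min\{\nu^{-2},N^{2h}\}$. There are constants $c,C,N_0$, depending only on $a,b,\alpha,h$, such that for all $N\ge N_0$ and $\nu\in(0,1]$,*

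$$
c\min\{1,\nu\Phi^{h/(2h+1)}\}\le\mathcal R^{\rm sum}\le C\min\{1,\nu\Phi^{h/(2h+1)}\}.
$$

*Proof.* **Upper bound.** The estimate $0$ has error at most one. For the other bound, treat the rates as known.

*Step 1: regular pairs.* Put $v_i=p_i(1-p_i)$ and $\mathcal V=\{i:v_i\ge1/N\}$. Since $p_i\in I$, we have $|\chi_i-p_i|\le Cv_i$.

Split the past into consecutive pairs of rounds. Call a pair *regular* if $s_i=\chi_i$ in both rounds for every $i\notin\mathcal V$. Pairs are regular independently, with probability at least $(1-C/N)^{2N}\ge c$. Let $\dots<t_{-1}<t_0\le0$ be the last rounds of the regular pairs. Their gaps are geometric, so

$$
\mathbb E|t_j-t_{j'}|^2\le C|j-j'|^2,\qquad \mathbb E|t_j|^2\le C(|j|+1)^2.\tag{11}
$$

Let $\mathbb E_j$ denote expectation given all activity outside $\mathcal V$ and everything before pair $j$.

*Step 2: an unbiased correction.* Vectors are now indexed by $\mathcal V$, with norm $\|e\|^2=\sum_i2v_ie_i^2$. Let $D_j=s(t_j)-s(t_j-1)$ and $\bar x_j=(x(t_j)+x(t_j-1))/2$. For a reference vector $m_j$ computed from earlier pairs, put $e_j=\bar x_j-m_j$ and

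$$
g_j:=\big(S(t_j)-S(t_j-1)-D_j\cdot m_j\big)\Big(\frac{D_{j,i}}{2v_i}\Big)_{i\in\mathcal V}.
$$

The scalar factor equals $D_j\cdot e_j+\zeta_j$, where

$$
\zeta_j=\sum_{i=1}^N\frac{s_i(t_j)+s_i(t_j-1)}2\big(x_i(t_j)-x_i(t_j-1)\big),\qquad|\zeta_j|\le N\nu.
$$

Exchanging the activity of the two rounds shows that $\mathbb E_j[\zeta_jD_j]=0$. Hence $\mathbb E_jg_j=e_j$.

The variables $z_i=D_{j,i}/\sqrt{2v_i}$ are independent and symmetric. They have variance one and fourth moment $1/(2v_i)\le N$. For fixed vectors $u,u'$, with $|\cdot|$ the Euclidean norm, expanding the products gives

$$
\mathbb E(z\cdot u)^2|z|^2\le2N|u|^2,\qquad
\mathbb E(z\cdot u)^2(z\cdot u')^2\le4N|u|^2\|u'\|_\infty^2.
$$

Take $u_i=\sqrt{2v_i}\,e_{j,i}$ and $u_i'=(\chi_i-p_i)/\sqrt{2v_i}$, which is bounded. Then

$$
\mathbb E_j\|g_j\|^2\le4N(\|e_j\|^2+N^2\nu^2),\qquad
\mathbb E_j\big((\chi-p)\cdot g_j\big)^2\le CN(\|e_j\|^2+N^2\nu^2).\tag{12}
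$$

*Step 3: the reference.* Let $M=\lceil\Phi^{1/(2h+1)}\rceil$. We choose the reference so that

$$
\mathbb E\|e_j\|^2\le CN\nu^2\Phi\qquad(-M<j\le0).\tag{13}
$$

If $\nu^{-2}\le N^{2h}$, take $m_j=0$, which gives $\|e_j\|^2\le N$. Otherwise use the least-mean-squares recursion $m_{j+1}=m_j+\gamma g_j$ with $\gamma=1/(4N)$, started from zero. For $j<J$, expanding the square and using (12) gives

$$
\begin{aligned}
\mathbb E_j\|m_{j+1}-\bar x_J\|^2
&=(1-\gamma)\|m_j-\bar x_J\|^2+\gamma\|\bar x_j-\bar x_J\|^2-\gamma\|e_j\|^2+\gamma^2\mathbb E_j\|g_j\|^2\\
&\le(1-\gamma)\|m_j-\bar x_J\|^2+\gamma\big(\|\bar x_j-\bar x_J\|^2+N^2\nu^2\big).
\end{aligned}
$$

By (4) and (11), $\mathbb E\|\bar x_j-\bar x_J\|^2\le CN\nu^2(J-j)^{2h}$. If the recursion starts early enough, unrolling it gives $\mathbb E\|e_J\|^2\le CN\nu^2(N^{2h}+N)$. This proves (13).

*Step 4: the estimate.* Define

$$
Y_j:=S(t_j)+(\chi-s(t_j))\cdot m_j+(\chi-p)\cdot g_j.
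$$

The reference cancels in the conditional mean, leaving

$$
\mathbb E_jY_j=nx^\star(t_j)+(\chi-p)\cdot(\bar x_j-x(t_j))=nx^\star(t_j)+O(N\nu).
$$

The first two terms of $Y_j$ together have conditional variance at most $\|e_j\|^2+N\nu^2$. By (12) and (13), the martingale differences $Y_j-\mathbb E_jY_j$ have second moment at most $CN^2\nu^2\Phi$. Using (11) for the drift, the average of $Y_j/n$ over $-M<j\le0$ has error at most

$$
C\nu M^h+C\nu\sqrt{\Phi/M}\le C\nu\Phi^{h/(2h+1)}.
$$

**Lower bound.** The risk is nondecreasing in $\nu$, so it suffices to treat $\nu\le N^{-h/(2h+1)}$.

Give $\lfloor\alpha N\rfloor$ agents rate $b$ and the others rate $a$. Choose $u\in[-1,1]^N$, constant on each class, with $\sum_ip_iu_i=0$ and $u_i=u_{\rm P}\ge c$ on $\mathcal X$. Then $\mathbb E(u\cdot s(t))^2\le N$.

Let $\Phi'$ be the larger of the two terms in $\Phi$. Set

$$
M=\lfloor(\Phi')^{1/(2h+1)}\rfloor,\qquad f(t)=c_1\nu(M-|t|)_+^h,
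$$

where $c_1\le1/2$ is a small constant. Note that $f\le c_1$. We hide the signal $\vartheta f(t)u$ with independent variables $\xi$ of density $\cos^2(\pi z/2)$ on $[-1,1]$. The square root of this density has a derivative of $L^2$ norm $\pi/2$. Hence shifting a vector of these variables by $\delta$ moves its law by at most $2|\delta|$ in $d_H$.

*Case 1: $\Phi'=N$.* Take $x_i(t)=\vartheta f(t)u_i+\nu\xi_t/4$, which is admissible. Given the activity, changing $\vartheta$ has the same effect on $S(t)$ as shifting $\xi_t$ by

$$
\delta_t=\frac{8f(t)\,u\cdot s(t)}{\nu|\mathcal A_t|},
$$

where $\delta_t=0$ if no agent is active. We have $|u\cdot s(t)|\le|\mathcal A_t|$, and $|\mathcal A_t|\ge aN/2$ except with probability $e^{-cN}$. Therefore

$$
\mathbb E|\delta|^2\le Cc_1^2M^{2h+1}/N\le Cc_1^2.
$$

The variable $\xi_0$ changes the target by at most $\nu/4=o(f(0))$.

*Case 2: $\Phi'=\min\{\nu^{-2},N^{2h}\}>N$.* Let $T=\lfloor c_2N\rfloor$ for a small constant $c_2$, and set

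$$
F_0=\tfrac12\min\{1,\nu(T/2)^h\},\qquad F(t)=\min\{F_0,\tfrac\nu2(T-|t|)_+^h\}.
$$

Take $x_i(t)=\vartheta f(t)u_i+F(t)\xi_i$, which is admissible. We have $F_0^2\asymp\nu^2\Phi'$. Since $M\le N^{2/3}\le T/2$ for large $N$, we also have $F=F_0$ wherever $f\ne0$.

Let $A$ be the $T\times N$ matrix with rows $s(t)$, $-T<t\le0$. We use the following bound [19, Thm. 4.6.1]. An $m\times T$ matrix with independent, centered, isotropic sub-Gaussian rows has least singular value at least $\sqrt m-C(\sqrt T+z)$ with probability at least $1-2e^{-z^2}$, where $C$ depends on the sub-Gaussian norm.

Apply it with $z=\sqrt T$ to the normalized differences of $\lfloor n/2\rfloor$ disjoint pairs of persistent columns of $A$. For small $c_2$, it gives $AA^\top\succeq cN\,\mathrm{Id}$ with probability $1-o(1)$.

On this event, let $\delta$ be the least-norm solution of

$$
s(t)\cdot\delta=2f(t)\,u\cdot s(t)/F_0,\qquad-T<t\le0.
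$$

Set $\delta=0$ off the event. On the event, $(\vartheta,\xi)=(1,\xi)$ and $(-1,\xi+\delta)$ produce the same sums at all times $t\le0$. Moreover,

$$
\mathbb E|\delta|^2\le CMf(0)^2/F_0^2\le Cc_1^2.
$$

The variables $\xi_i$ change the target by a centered term of standard deviation at most $C\nu\sqrt{\Phi'/N}$. This is $o(f(0))$ because $\Phi'\le N^{2h}$.

In both cases, a small $c_1$ gives $\mathrm{TV}\le1/2$ for large $N$. Also $\vartheta x^\star(0)\ge u_{\rm P}f(0)/2$ with probability $1-o(1)$, uniformly in $\nu$. Now (8) gives $\mathcal R^{\rm sum}\ge cf(0)\ge c\nu\Phi^{h/(2h+1)}$. ∎

**Remark 3 (Interpretation).** For bounded drift ($h=1$), Theorem 2 has four regimes.

| Drift | Order of $\mathcal R^{\rm sum}$ | Limiting effect |
|---|---|---|
| $\nu\le N^{-1}$ | $\nu N^{2/3}$ | individual values are learned with a lag of $N$ rounds |
| $N^{-1}\le\nu\le N^{-1/2}$ | $\nu^{1/3}$ | individual values move too fast to be learned |
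| $N^{-1/2}\le\nu\le N^{-1/3}$ | $\nu N^{1/3}$ | common movements mask the fluctuations |
| $\nu\ge N^{-1/3}$ | $1$ | masking prevents consistent tracking |

For general $h$, the error vanishes exactly when $\nu=o(N^{-h/(2h+1)})$. This is also the first threshold of Theorem 1.

**Remark 4 (Comparison with full observation).** With both identities and individual values, as in [1], the minimax error for $x^\star$ is of order $\nu/\sqrt N$. Let $m_i$ be the last value received from agent $i$ before time $0$. The average over $\mathcal X$ of $m_i+s_i(0)(x_i(0)-m_i)/p_i$ is unbiased and has variance $O(\nu^2/N)$. Conversely, give the persistent agents rate $b$, and let their values jump from $0$ to independent values $\pm\nu$ at time $0$. A constant fraction of the jumps is unobserved, which forces an error of order $\nu/\sqrt N$.

## V. Numerical Example

We evaluate the results by hand for the parameters used in [1]: $a=1/4$, $b=3/4$ and $\alpha=3/5$. The target is $x^\star$.

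Suppose first that every rate is exactly $1/4$ or $3/4$, and that $W=1$. Then $2\kappa_{1,1}-\frac83\kappa_{2,1}=2p-\frac83p(1-p)$ equals $\chi$ at both rates. For constant values, Proposition 1 gives

$$
\mathbb E\Big[2S(t)-\tfrac43\big(S(t)-S(t-1)\big)\big(|\mathcal A_t|-|\mathcal A_{t-1}|\big)\Big]=\sum_{i\in\mathcal X}x_i.
$$

The numerator and denominator of the naive average thus suffice for an unbiased estimate of the persistent total.

Now allow all rates in $I$. Formula (5) becomes

$$
E_d=\min_{Q\in\mathcal P_d}\Big(\sup_{[3/4,1]}|1-Q|+\tfrac23\sup_{[0,1/4]}|Q|\Big).
$$

The choice $Q=8p/7$ gives $E_1\le1/3$. The signed masses $-2/5,\,2/5,\,-1/5$ at $1/4,\,3/4,\,1$ annihilate $p$ and $p^2$ and integrate $\chi$ to $1/5$. Their absolute values form a member of $\mathcal M$. Hence $E_1=E_2=1/3$. The choice $Q=-p+6p^2-4p^3$ has uniform error $1/16$ on $I$, so $E_4\le E_3\le5/48$.

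For identifiers that last two rounds and $h=1$, the minimax error therefore tends to exactly $1/3$ when $\nu\gg N^{-1/3}$. It is at most $5/48+o(1)$ when $\nu\ll N^{-1/3}$.

## VI. Conclusion

We determined the steady-state cost of removing either resource used by identification-based tracking. With temporary identifiers, the minimax error converges to $E_{kW}$ between explicit drift thresholds, and a cumulant filter attains it. With identities and sums, the error is known up to constants for every $\nu\le1$. Both models have a threshold at $N^{-h/(2h+1)}$, caused by masking.

The results assume stationary independent activity and values that do not react to it. Theorem 1 keeps $k$ and $W$ fixed and does not give the limit at the thresholds themselves. Those cases, and identifier lifetimes that grow with $N$, remain open.
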